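# Optimal Linear Convergence under a Global Level-Set Subdifferential Error Bound for Fully Nonconvex Problems in Dimension at Least Ten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Deng proved that a level-set subdifferential error bound gives linear convergence of the variable Bregman proximal gradient method for $F=f+g$, with both terms nonconvex. Their estimate amounts to $O(\kappa^2\log(1/\varepsilon))$ iterations, where $\kappa$ is the error bound constant times the Lipschitz constant of $\nabla f$. We determine how far this can be improved when the error bound holds globally, $g$ is known, and $f$ is given by a local oracle. For dimension $n\ge10$, large $\kappa$ and $\varepsilon\le\kappa^{-8}$, the optimal number of oracle calls is
$$\left(\kappa^n/\log\kappa\right)^{2/(n+2)}\log(1/\varepsilon)$$
up to absolute constants. A deterministic restarted proximal gradient method attains this bound. The lower bound holds for randomized methods, even if $g$ is a piecewise quadratic function of one coordinate. In this range of parameters, the plain proximal gradient method is optimal up to a constant exactly when $\log\kappa=O(n)$.

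## 1 Introduction

We consider the problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),$$
where $\nabla f$ is $L$-Lipschitz and neither term need be convex. The variable Bregman proximal gradient (VBPG) method iterates
$$x^{k+1}\in\arg\min_x\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+\tfrac1{\lambda^k}D^k(x^k,x)\Big\},$$
with Bregman distances $D^k$. The Euclidean choice gives the proximal gradient (PG) method.

Error bounds have long been used to prove linear convergence of such methods [3, 4, 5]. Zhu and Deng [1] (see also [2]) took a level set as the target and the proximal subdifferential as the residual:
$$\operatorname{dist}(x,[F\le\overline F])\le c_3\operatorname{dist}(0,\partial_PF(x)).\tag{1.1}$$
Their Theorem 5.1 requires no semiconvexity of $g$. For PG with step $1/(2L)$, its contraction factor is $1-\Theta(\kappa^{-2})$, where $\kappa=Lc_3$ is large. The square disappears asymptotically near minimizers of $C^2$ functions [6], but that argument does not cover (P).

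The closest lower bounds for linear convergence need high dimension. Yue, Fang and Lin [7], building on [8], proved that gradient descent is optimal among deterministic first-order methods under the Polyak–Łojasiewicz inequality. Their estimates can also be read as a $\kappa^2\log(1/\varepsilon)$ bound under (1.1), in a dimension at least as large as the number of queries. A quadratic bound under the restricted secant inequality, without a Lipschitz gradient, is in [9].

In fixed dimension, the related work concerns approximate stationary points. Vavasis [10] accelerated descent by starting from the best point of a net. Bubeck and Mikulincer [11] improved this by sampling hyperplanes. Zhou, Liu and Suzuki [12] proved that gradient descent is optimal on $\mathbb R^n$ for $n\ge7$ when only the initial value gap is bounded; see also [13]. These results do not involve an error bound.

This leaves two questions about the class introduced in [1]. What is the best linear rate that (1.1) permits in dimension $n$? Does nonconvexity of $g$ affect that rate? Put
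$$\Gamma=\left(\kappa^n/\log\kappa\right)^{2/(n+2)}.$$
Assume that (1.1) holds at all points above the level $\overline F$, that $\kappa$ exceeds an absolute constant, and that $\varepsilon\le\kappa^{-8}$. We prove the following.

1. In every dimension, $O(\Gamma\log(1/\varepsilon))$ oracle calls suffice (Theorem 3.1).
2. For $n\ge10$, every randomized method needs $\Omega(\Gamma\log(1/\varepsilon))$ calls (Theorem 5.1). This includes VBPG with kernels built from derivatives of $f$ of any order at the iterates.
3. PG itself needs order $\kappa^2\log(1/\varepsilon)$ iterations already in the plane (Proposition 6.1).
4. For $g=0$ and fixed $n$, an exponent strictly below $2n/(n+2)$ is attainable (Proposition 6.2).

The lower bound uses a particular feature of (1.1): $\partial_PF$ is empty at a concave kink. A known regularizer with many small kinks lets $f$ hide isolated minimizers next to a slow valley, with every saddle placed on a kink. These minimizers make (1.1) true, but they are as costly to find as the end of the valley. The valley adapts the nested platforms of [12] and uses geometric scaling as in [7]. The algorithm combines the ideas of [10, 11].

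Section 2 fixes the model. Section 3 proves the upper bound. Section 4 builds the valley, and Section 5 proves the lower bound. Section 6 compares the result with PG and with smooth problems.

## 2 Notations and preliminaries

Norms are Euclidean and balls $\mathbb B(x,r)$ are closed. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\xi\in\partial_PF(x)$ if $F(u)\ge F(x)+\langle\xi,u-x\rangle-O(\|u-x\|^2)$ near $x$, and set $\operatorname{dist}(0,\emptyset)=\infty$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. The function $g$ is proper, lower semicontinuous, and continuous on its convex domain. The function $F$ is level-bounded.

**Assumption 2.** The set $S=[F\le\overline F]$ satisfies $\operatorname{dist}(x^0,S)\le R_0$, and (1.1) holds whenever $\overline F<F(x)<\infty$.

This is the strong level-set subdifferential error bound of [1, Definition 6.1], with no upper cutoff on the values.

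### 2.1 The oracle model

A method knows $g,L,c_3,\overline F,x^0,R_0$. A query at $x$ returns the germ of $f$ at $x$, and hence every derivative that exists there. All other computation is free.

**Definition 2.1 (Oracle complexity).** $Q(n,\kappa,\varepsilon)$ is the least number of queries with which a randomized method finds, with probability at least $2/3$, a point within $\varepsilon R_0$ of $S$, for every problem satisfying Assumptions 1 and 2.

By scaling, $Q$ depends on $L,c_3,R_0$ only through $\kappa$.

Let $x^+$ denote a PG step from $x$ with step size $1/(2L)$, and put $\mathcal E(x)=F(x^+)+\frac L2\|x^+-x\|^2$. The following is the Euclidean case of estimates in [1].

**Lemma 2.1 (One step).** For all $x,u$,
$$\mathcal E(x)\le F(u)+\tfrac{3L}2\|u-x\|^2,\qquad \operatorname{dist}(x^+,S)\le3\kappa\|x^+-x\|.\tag{2.1}$$

*Proof.* The descent lemma and the minimality of $x^+$ give
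$$\mathcal E(x)\le f(x)+\langle\nabla f(x),u-x\rangle+g(u)+L\|u-x\|^2.$$
Smoothness of $f$ yields the first inequality. The vector $\nabla f(x^+)-\nabla f(x)-2L(x^+-x)$ lies in $\partial_PF(x^+)$, which gives the second. ∎

### 2.2 Two auxiliary functions

Let $\theta(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\theta'\le3/2$ and $(\theta')^2\le12\min\{\theta,1-\theta\}$.

Fix a smooth concave $\nu$ with $\nu(u)=u$ for $u\le1/2$ and $\nu(u)=1$ for $u\ge2$. For $a,b\ge0$ define the smoothed minimum $M(a,b)=a\,\nu(b/a)$, with $M(0,b)=0$. It equals $b$ if $b\le a/2$, and $a$ if $b\ge2a$. Its partial derivatives satisfy
$$0\le M_1,M_2\le1,\qquad M_1+2M_2\ge1,\qquad aM_1+bM_2=M\le\min\{a,b\}.\tag{2.2}$$
The middle inequality holds because every tangent of $\nu$ is at least $1$ at $u=2$.

Call a function $u\ge0$ *controlled* where $\|\nabla u\|^2\le Cu$ and $\|\nabla^2u\|\le C$. A nonnegative function with $C$-Lipschitz gradient is controlled everywhere. Hessian bounds are understood almost everywhere.

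The second derivatives of $M$ are $O(1/a)$ and vanish unless $a/2\le b\le2a$. The chain rule therefore gives the next lemma.

**Lemma 2.2.** If $a$ is controlled where $b\ge a/2$, and $b$ is controlled where $b\le2a$, then $M(a,b)$ has Hessian bounded by an absolute constant.

## 3 Acceleration of the proximal gradient method by restarts

**Theorem 3.1 (Upper bound).** There are absolute constants $\kappa_0,C$ such that, for $n\ge1$, $\kappa\ge\kappa_0$ and $\varepsilon\le1/\kappa$, a deterministic method solves every problem satisfying Assumptions 1 and 2 with at most $C\Gamma\log(1/\varepsilon)$ first-order queries.

*Proof.* The method stops if it meets a point with $F\le\overline F$, so assume this does not happen. Put $\delta=18(\kappa^2\log\kappa)^{-1/(n+2)}$. Then
$$\kappa^2\delta^2=324\,\Gamma,\qquad(9/\delta)^n=2^{-n}\Gamma\log\kappa.$$
A phase starts with a pair $(y,r)$ such that $\operatorname{dist}(y,S)\le r$. Take a $\delta r$-net $\mathcal N$ of $\mathbb B(y,3r)$ with at most $\max\{1,(9/\delta)^n\}$ points.

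For $\mathcal N'\subset\mathcal N$, a *trial* picks $x\in\mathcal N'$ with least $\mathcal E(x)$ and makes $j=\lceil216\kappa^2\delta^2\rceil$ PG steps from $u^0=x^+$. It succeeds if some step has length at most $r/(6\kappa)$. By (2.1), the endpoint of that step is within $r/2$ of $S$, and it starts the next phase. If the trial fails, (2.1) with $u=x$ gives
$$F(u^0)>F(u^j)+3L\delta^2r^2>\overline F+3L\delta^2r^2.\tag{3.1}$$

**Case 1: $2^n\ge\log\kappa$.** Use $\mathcal N'=\mathcal N$. By (2.1), $F(u^0)\le\overline F+\frac32L\delta^2r^2$, so the trial succeeds. Each halving of $r$ costs $O(\Gamma)$.

**Case 2: $2^n<\log\kappa$.** For large $\kappa_0$ we have $1/\kappa\le\delta\le(4n)^{-3}$ and $\log(1/\delta)\ge(\log\kappa)/(n+2)$.

Partition space into cubes of side $\sqrt\delta\,r$, and call their boundaries walls. Let $\mathcal N'$ consist of the net points within $\delta r$ of a wall. By averaging over translations of the partition, we can arrange $|\mathcal N'|\le2n\sqrt\delta\,|\mathcal N|$. Run a trial on $\mathcal N'$. If it fails, (2.1) and (3.1) imply
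$$F>\overline F+\tfrac32L\delta^2r^2\quad\text{on the walls in }\mathbb B(y,3r).\tag{3.2}$$

In that event, choose $x\in\mathcal N\cap\mathbb B(y,(1+\delta)r)$ with least $\mathcal E(x)$. Then $\mathcal E(x)\le\overline F+\frac32L\delta^2r^2$, so $\|x^+-x\|\le\sqrt3\,\delta r$. A closed cube containing $x^+$ therefore lies in $\mathbb B(y,3r)$. By (3.2), the minimum of $F$ on this cube is attained in its interior. At that point $0\in\partial_PF$, so it belongs to $S$. Hence
$$\operatorname{dist}(x^+,S)\le\sqrt{n\delta}\,r\le\delta^{1/3}r,$$
and the next phase starts from $(x^+,\delta^{1/3}r)$.

There are $O(\log(1/\varepsilon))$ trials, of which $O(\log(1/\varepsilon)/\log(1/\delta))$ fail. Since $\sqrt\delta\le1/\log(1/\delta)$, the total cost is at most
$$C\Big(\Gamma+\frac{n\,2^{-n}\Gamma\log\kappa}{\log(1/\delta)}\Big)\log\frac1\varepsilon\le C\Gamma\log\frac1\varepsilon.\qquad∎$$

## 4 A smooth function with a slow hidden valley

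The recursive time partition, the random platforms and the adaptation of width to depth come from [12]. We also need geometrically shrinking copies and a single critical point, so we give the construction and its analysis in full.

### 4.1 Random channels

Write $x=(z,t)\in\mathbb R^8\times\mathbb R$. A *channel* consists of a center curve $\gamma(t)\in\mathbb R^8$ and a height $A(z,t)>0$. Its *profile* is
$$\Psi=M(A,r^2),\qquad r=\|z-\gamma(t)\|.$$
Fix a smooth nondecreasing $\hat H:\mathbb R\to[1/4,4]$ with $\hat H(u)=1+u$ on $[-1/2,2]$. A channel of size $\ell$ has background height $H(t)=\ell\hat H(t/\ell)$.

Let $\ell_0$ be a large absolute constant. A *standard channel* of size $4\le\ell<\ell_0$ is a *leaf*: it has $\gamma=0$, $A=H$ and exit $0$. A standard channel of size $\ell\ge\ell_0$ is built from $B$ independent standard channels of size $\ell'$, its *children*, scaled by factors $s_i$. The *root* has a large size $\ell=T$ and is built in the same way with different parameters.

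| | $B$ | $R$ | $\ell'$ | $s_i$ |
|---|---|---|---|---|
| standard | $\lfloor\ell^{1/6}\rfloor$ | $\ell^{4/5}$ | $\ell/B-30R$ | $1$ |
| root | $J=\lfloor\frac1{50}\log_4T\rfloor$ | $T^{19/20}$ | $T$ | $4^{-i}$ |

Put $\Delta=10R$, $W=4(\ell')^{4/5}$ and $\mathcal C=6W\mathbb Z^8\cap\mathbb B(0,R)$. In the standard case $\ell'\sim\ell^{5/6}$. For large $\ell_0$ and $T$, both rows satisfy
$$12\sqrt\ell\le W\le R/2,\qquad2\Delta\le s_i^2\ell'\le\ell/6,\qquad|\mathcal C|\ge c\ell^{16/15}.\tag{4.1}$$

Let $p_1=0$, and draw $p_2,\dots,p_{B+1}$ independently and uniformly from $\mathcal C$. The *exit* is $p_{B+1}$. Let $e_i$ be $p_i$ plus $s_i$ times the exit of child $i$. Given $p_i$, distinct possible values of $e_i$ are at least $c\ell^{5/9}>12\sqrt\ell$ apart.

Starting at $t=0$, place $B$ consecutive time slabs. Slab $i$ has four phases:

- an *opening* of length $\Delta$;
- a *child phase* $I_i=[t_i,t_i+s_i\ell']$;
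- a *closing* of length $\Delta$;
- a *transfer* of length $\Delta$.

The last slab ends at a time $\bar t\le\ell$, with equality in the standard case. A phase of length $\Delta$ starting at $t_0$ has the clock $\theta(3(t-t_0)/\Delta-1)$. Denote the three clocks by $\lambda_o,\lambda_c,\lambda$. Set
$$\sigma(t)=\min\Big\{1,\min_i\big[s_i+(\operatorname{dist}(t,I_i)-1)_+\big]\Big\},\qquad H_i(t)=s_i^2\ell'+\int_{t_i}^t\sigma.$$
For standard channels, including leaves, $\sigma\equiv1$. By (4.1), $1\le H_i\le\ell/2$ on slab $i$.

Let $(\gamma_i,A_i)$ be child $i$. In the four phases, $\gamma(t)$ is respectively
$$p_i,\qquad p_i+s_i\gamma_i\big((t-t_i)/s_i\big),\qquad e_i,\qquad(1-\lambda)e_i+\lambda p_{i+1}.$$
On the cylinder $Z_i=\mathbb B(p_i,W)\times I_i$, put $A=s_i^2A_i\big((z-p_i)/s_i,(t-t_i)/s_i\big)$. On the rest of slab $i$, put
$$A=(1-\chi)H+\chi H_i,\qquad\chi=(1-\lambda_c)\,\theta\Big(\frac{(W+\sqrt\ell)\lambda_o-\|z-p_i\|}{\sqrt\ell}\Big).\tag{4.2}$$
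Before and after the slabs, $A=H$ and $\gamma$ is constant.

Induction gives $\|\gamma\|\le2R$, $\|\gamma'\|\le1$ and $A\le H$. It also gives $A=H$ for $\|z\|\ge2R$ and for $t$ near $0$ or $\bar t$. Thus the scaled child height equals $H_i$ near the boundary of $Z_i$, and adjacent formulas agree near their common boundaries. Note also that $r^2\le2A$ implies $r\le3\sqrt\ell$.

**Lemma 4.1 (Properties of the profile).** With $M_1,M_2$ evaluated at $(A,r^2)$:

1. $\nabla\Psi$ is $C$-Lipschitz, and $A\ge\sigma^2$.
2. $\|\nabla_z\Psi\|\ge2rM_2$.
3. $\partial_t\Psi+\|\nabla_z\Psi\|\ge M_1\sigma(t)$ for $-\ell/2\le t\le2\ell$.
4. At a point farther than $3$ from every $Z_i$, either $\sigma(t)=1$ or $\partial_t\Psi+\|\nabla_z\Psi\|\ge1/2$.

*Proof.* On $Z_i$, assertions 1–3 follow by scaling from those for the child, with the same constant. Elsewhere (4.2) applies, with $\chi=0$ for a leaf and outside the slabs. In particular $A\ge\max\{1,(1-\chi)\ell/4\}$.

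Consider such a point with $r^2\le2A$. During a child phase or a closing, $\|\gamma-p_i\|\le W/2$, so $\|z-p_i\|<W$. The point therefore cannot be in a child phase, and $\nabla_zA=0$ unless it is in an opening. In an opening, $\gamma=p_i$ and $\nabla_zA$ is a nonnegative multiple of $z-\gamma$. Since $M_2=0$ when $r^2\ge2A$, we always have
$$\|\nabla_z\Psi\|=M_1\|\nabla_zA\|+2rM_2.$$
This proves 2. The possible singularity of $A$ at $r=0$ is harmless, because $\Psi=r^2$ nearby.

The platform radius $(W+\sqrt\ell)\lambda_o$ grows at speed at most $1$, so $\partial_t\chi\le\|\nabla_z\chi\|$. Together with $\|\gamma'\|\le1$, this gives
$$\partial_t\Psi+\|\nabla_z\Psi\|\ge M_1(\partial_tA+\|\nabla_zA\|)\ge M_1(1-\chi+\chi\sigma),$$
which proves 3.

For 4, suppose $\sigma(t)<1$. Then $\operatorname{dist}(t,I_i)\le2$ for some $i$, and $\|z-p_i\|\ge W+1$. There $\Psi=A$ and $\partial_t\chi=0$, so $\partial_t\Psi\ge1-\chi$. This suffices if $\chi\le1/2$. Otherwise $u=(\|z-p_i\|-W)/\sqrt\ell$ lies in $[\ell^{-1/2},1/2]$, and $\|\nabla_zA\|\ge(\ell/2)\cdot3u/\sqrt\ell\ge1$.

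For 1, the bound on $(\theta')^2$ gives $\|\nabla\chi\|^2\le C(1-\chi)/\ell$. Hence $\|\nabla A\|^2\le CA$. Also
$$\|\nabla^2A\|\le C+\|\nabla_zA\|/\|z-p_i\|.$$
Where $\nabla_zA\ne0$, the denominator equals $r$ or is at least $W$. So $A$ is controlled where $r^2\ge A/2$. Where $r^2\le2A$, the center moves only in a transfer, and $r\|\gamma''\|\le C\sqrt\ell/R\le C$. So $r^2$ is controlled there, and Lemma 2.2 applies. ∎

### 4.2 The cost of finding the exit

Consider the following game. In each round a deterministic player names a point and a guess for the exit, and then learns the germ of $\Psi$ at the point. Let $\tau$ be the first round with a correct guess.

**Lemma 4.2 (Hidden exit).** The number $N$ of leaves of the root satisfies $cT\log T\le N\le T\log T$. Every player has $\Pr(\tau\le N/2)\le1/25$.

*Proof.* In a standard channel, $\ell(1-30\ell^{-1/30})\le B\ell'\le\ell$. Sizes at least halve at each level, so for large $\ell_0$ the product of the loss factors is at least $1/2$. A standard channel thus has between $\ell/(2\ell_0)$ and $\ell$ leaves. This gives the bounds on $N$.

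For any channel with $N=BN'$ leaves, we show by induction that
$$\mathbb E\min\{\tau,N\}\ge(1-\pi)N,\qquad\pi=\pi'+2N/|\mathcal C|,\tag{4.3}$$
where primes refer to a child. For a leaf this holds with $\pi=0$.

Fix $i$ and run the player for $N$ rounds against a modified oracle. This oracle answers correctly for times up to the end of $I_i$. It returns the germ of $A$ in the closing of slab $i$, and the germ of $H$ at later times. The modified run is independent of $p_{i+1},\dots,p_{B+1}$ and of the later children. An answer can be wrong only in one of two ways.

**(a)** The time lies in the closing or transfer of slab $i$, with $\lambda\le1/2$, and $r\le3\sqrt\ell$. Then $e_i$ is the unique possible value within $6\sqrt\ell$ of $(z-\lambda p_{i+1})/(1-\lambda)$.

**(b)** The time is later, and the query meets a later platform or has $r\le3\sqrt\ell$. In the first three phases of a slab $j>i$, this requires $\|z-p_j\|\le2W$. At the other later times, some $p_j$ with $j>i$ has weight at least $1/2$ in $\gamma(t)$. In both situations $p_j$ must lie in a ball of radius $2W$ determined by the query and the other random choices. This has probability at most $1/|\mathcal C|$ per query.

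Let $\mathcal B_i$ be the event that the modified run contains an error of type (b) or a correct guess of $p_{B+1}$. Then $\Pr(\mathcal B_i)\le2N/|\mathcal C|$.

Now fix all random choices except child $i$. The modified run defines a player for that child, with one round for each query in slab $i$. Queries in $Z_i$ are passed to the child after rescaling. At the times described in (a), the guess is the possible exit nearest to the point displayed there. All other moves, including those after the run ends, are arbitrary. Let $\tau_i$ be this player's time.

Suppose that $\tau\le N$ and $\mathcal B_i$ does not occur. The true and modified runs must then receive different answers before round $\tau$. The first difference has type (a), and it gives a correct guess for child $i$. So the true run makes at least $\tau_i$ queries in slab $i$ before round $\tau$. Taking the slabs half-open, we obtain
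$$\min\{\tau,N\}\ge\sum_{i=1}^B\min\{\tau_i,N'\}\,\mathbf 1_{\mathcal B_i^c}.$$
This inequality is trivial when $\tau>N$. Taking expectations proves (4.3).

By (4.1), a standard level adds $O(\ell^{-1/15})$ to $\pi$, and the root adds $O(T^{-1/15}\log T)$. Thus $\pi\le1/50$ for large $\ell_0$ and $T$. Finally, (4.3) gives $\Pr(\tau\le N/2)\le2\pi$. ∎

### 4.3 The valley function

Use the root channel. Put $q=\lfloor N/2\rfloor$, $s_0=1$ and $Z_0=\mathbb B(0,T)\times[-T/2,\bar t]$.

**Proposition 4.1.** There are a random function $\varphi\ge0$ on $\mathbb R^9$ and a random point $x^*\in\mathbb B(0,2T)$ such that:

1. $\nabla\varphi$ is $C$-Lipschitz, $\|\nabla\varphi(x)-2x\|\le CT$, and $\varphi=\|x-x^*\|^2$ on $\mathbb B(x^*,1/8)$.
2. $\varphi\le Cs_i^2T$ on $Z_i$, for $0\le i\le J$.
3. If $\|x-x^*\|\ge1/8$, then $\|\nabla\varphi(x)\|\ge cs_i(1+\operatorname{dist}(x,Z_i))$ for some $0\le i\le J$.
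4. $\sqrt\varphi\le C\sqrt T\|\nabla\varphi\|$ and $\|x-x^*\|\le C\sqrt{T\varphi}$.
5. A deterministic method making $q$ queries to $\varphi$ enters $\mathbb B(x^*,1/8)$ with probability at most $1/25$.

*Proof.* Let $t^*=\bar t+1/8$ and $x^*=(p_{J+1},t^*)$. Define $v$ and $w$ by
$$v'(t)=-\tfrac14\sigma(t)+\tfrac{d}{dt}\operatorname{dist}^2(t,[-T/2,\bar t]),\qquad v(t^*)=0,$$
$$w'(u)=-\tfrac1{200}\min\{u,1,(T+2-u)_+\},\qquad w(T+2)=0.$$
Set
$$\varphi=v(t)+\Psi+(\|z\|-T)_+^2-\theta(-1-4t/T)\,w(\|z\|).$$
The last term is active only for $t\le-T/4$, where $v\ge T/16$ and $w\le T/100$. So $\varphi\ge0$. The time derivative of this term, including its sign, lies in $[0,1/16]$.

The function $\varphi-\operatorname{dist}^2(\cdot,Z_0)$ has gradient $O(\sqrt T)$, and $v=(t-t^*)^2$ for $t\ge\bar t$. With Lemma 4.1 this gives 1. On $Z_i$ with $i\ge1$, we have $\Psi\le H_i\le2s_i^2T$ and
$$v\le1+\sum_{j\ge i}(s_j^2T+3\Delta)\le Cs_i^2T.$$
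This gives 2, the case $i=0$ being immediate.

For 3, note that wherever two terms of $\varphi$ have nonzero $z$-gradients, these point in the same direction. If $M_1<1/2$, then (2.2) gives $M_2>1/4$, so $\|\nabla_z\varphi\|\ge r/2$. Consider three time ranges.

**The range $-T/2\le t\le\bar t$.** If $M_1\ge1/2$, Lemma 4.1 gives $\partial_t\varphi+\|\nabla_z\varphi\|\ge\sigma/4$. If $M_1<1/2$ and $r\ge\sigma/16$, then $\|\nabla_z\varphi\|\ge\sigma/32$. If $r<\sigma/16$, then $\Psi=r^2$ nearby, and
$$\partial_t\varphi\le-\sigma/4+\sigma/16+2r\le-\sigma/16.$$
Hence $\|\nabla\varphi\|\ge c\sigma$. This proves 3 within distance $3$ of any $Z_i$ with $i\ge1$. Elsewhere in this range, Lemma 4.1(4) gives $\|\nabla\varphi\|\ge c$.

**The range $t\ge\bar t$.** Here $\partial_t\varphi=2(t-t^*)+M_1H'$, which is at least $1/4$ if $M_1\ge1/2$. Otherwise $\|\nabla_z\varphi\|\ge r/2$, and $\varphi=\|x-x^*\|^2$ when $r\le1$. So $\|\nabla\varphi\|\ge c$ when $\|x-x^*\|\ge1/8$.

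**The range $t\le-T/2$.** If $r\ge1$, then $\|\nabla_z\varphi\|\ge1/200$. If $r\le1$, then $\partial_t\varphi\le-1/4$.

The squared distance terms also give $\|\nabla\varphi\|\ge\operatorname{dist}(x,Z_0)-C$. Thus 3 holds with $i=0$ wherever $\|\nabla\varphi\|\ge c$.

Since $\sqrt\varphi$ is $C$-Lipschitz, 2 gives $\sqrt{\varphi(x)}\le C(s_i\sqrt T+\operatorname{dist}(x,Z_i))$. As $s_i\sqrt T\ge1$, assertions 1 and 3 yield the first inequality in 4. It says that $\sqrt\varphi$ decreases at rate at least $c/\sqrt T$ per unit length along the gradient flow. The flow ends at the only critical point $x^*$, which gives the second inequality.

Finally, $\varphi-\Psi$ is deterministic, and a query near $x^*$ identifies the exit. So 5 follows from Lemma 4.2. ∎

## 5 The lower bound under the level-set subdifferential error bound

Let $n\ge10$, and write $X=(x,x',y)\in\mathbb R^9\times\mathbb R^{n-10}\times\mathbb R$. With a small absolute constant $c_0$, put
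$$\delta=c_0(T\log T)^{-1/n},\qquad K=\sqrt T/\delta,\qquad\mu=1/K.$$
For $T$ above an absolute constant, $K\le T^{2/3}$ and $K\delta^2\ge T^{1/3}$. A *concave kink* of a function of one variable is a point where its derivative jumps downward.

### 5.1 Hidden minimizers next to the valley

**Proposition 5.1 (One stage).** There are a random function $\hat f$ on $\mathbb R^n$, a random finite set $E\subset\mathbb B(0,T^2)$, and deterministic objects $h:\mathbb R\to\mathbb R$, $\mathcal Y\subset[0,T^2]$ and $d>0$ with the following properties.

1. $\nabla\hat f$ is $C$-Lipschitz, and $\hat f=\mu\|X\|^2$ outside $\mathbb B(0,2T^2)$. On the disjoint balls $\mathbb B(P,1/16)$, $P\in E$, we have $\hat f=\mu\|X-P\|^2-d$.
2. The set $\mathcal Y$ is $1$-separated and contains the last coordinates of the points of $E$. The function $h$ is piecewise quadratic, $T$-Lipschitz, and $C^1$ except at finitely many concave kinks. Its support lies in $[0,T^2]$, at distance at least $1/8$ from $\mathcal Y$.
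3. If $y$ is not a kink, then $\operatorname{dist}(X,E)\le CK\|\nabla(\hat f+h)(X)\|$, where $h$ acts on $y$.
4. A deterministic method making $q$ queries to $\hat f$ comes within $1/16$ of $E$ with probability at most $1/8$.

*Proof.*

**Step 1: the base function.** Put
$$a=\varphi(x)+\delta^2\|x'\|^2,\qquad b=\delta^2y^2,\qquad G=a+b-M(b,a).$$
By Lemma 2.2, $\nabla G$ is $C$-Lipschitz. We have $G=b$ where $a\le b/2$. By (2.2), the partial derivatives $G_a,G_b\in[0,1]$ satisfy
$$aG_a+bG_b=G\ge\max\{a,b\}.\tag{5.1}$$

**Step 2: the sites.** For $0\le i\le J$, let $Y_i=s_iK$. The radius and half-length of $Z_i$ both exceed $Y_i$. Let $\mathcal N_i$ be a maximal $Y_i$-separated subset of $\{x:\mathbb B(x,Y_i)\subset Z_i\}$. Every point of $Z_i$ is within $3Y_i$ of $\mathcal N_i$.

The *candidate heights* at scale $i$ are the numbers $C_1Y_i(1+10\delta)^k$, $k\in\mathbb Z$, that lie in $[C_1Y_i,2C_1Y_i]$. Here $C_1$ is a large absolute constant, chosen before $c_0$. Each scale has at least $1/(20\delta)$ candidates. The intervals $[(1-3\delta)y_0,(1+3\delta)y_0]$ are disjoint over all candidates $y_0$ and all scales. Let $\mathcal Y$ consist of the candidates and $0$.

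For each $i$, independently choose a uniform candidate $y_i$ and a uniform vector $u_i$ in the ball of radius $Y_i/4$ in $\mathbb R^{n-1}$. The *sites* are the points $((p,0)+u_i,y_i)$ with $p\in\mathcal N_i$. Let $E$ consist of all sites and $X^*=(x^*,0,0)$. Proposition 4.1(1, 3) gives
$$\operatorname{dist}((x,0,0),E)\le CK\|\nabla\varphi(x)\|.\tag{5.2}$$

At a site $P$ of height $y_0$, use the coordinates $(\xi,\eta)=(X-P)/\varrho\in\mathbb R^{n-1}\times\mathbb R$, where $\varrho=\delta y_0$. We have $10\le\varrho<Y_i/4$. The *box* of $P$ is $\{\|\xi\|\le1,\ |\eta|\le3\}$. The boxes are disjoint and lie in $\mathbb B(0,CT)$. By Proposition 4.1(2), $a\le C\delta^2Y_i^2$ on a box. For large $C_1$ it follows that $G=b=\varrho^2(1+\delta\eta)^2$ there.

**Step 3: a well with its saddle on a kink.** Define
$$k(\eta)=\tfrac\delta2\big(\tfrac12-|\eta+1|\big)_+^2,\qquad h(y)=\sum_{y_0}(\delta y_0)^2\,k\Big(\frac{y-y_0}{\delta y_0}\Big),$$
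where the sum runs over all candidates. Then assertion 2 holds, and $|h'(y)|\le\frac23\delta^2|y|$.

Let $U(\eta)=(1+\delta\eta)^2+k(\eta)$. On $[-3,3]$ we have $\delta\le U'\le3\delta$, and $U'$ jumps by $-\delta$ at $-1$. Define a second profile by
$$V=\begin{cases}U&\text{outside }(-2,3),\\ U-\delta(1-\delta)(\eta+2)^2&\text{on }[-2,-1],\\ \eta^2&\text{on }[-\frac14,\frac14].\end{cases}$$
Then $V'\ge\delta/2$ on $[-3,-1)$, with left limit $\delta/2$ at $-1$.

On the two remaining intervals, $V$ must fall or rise by $15/16+O(\delta)$. We can therefore interpolate with bounded second derivative, matching derivatives at $\pm\frac14$ and $3$, so that
$$V'(-1^+)=-\delta/2,\qquad V'\le-\delta/2\ \text{ on }(-1,-\tfrac14),\qquad V'\ge U'\ \text{ on }(\tfrac14,3).$$
The jumps of $U'$ and $V'$ agree, so $U-V$ has a $C$-Lipschitz derivative. Moreover $U-V\ge\delta/2$ on $[-1,\frac14]$, and $U-V\ge1/2$ on $[-\frac14,\frac14]$.

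In each box, subtract $\varrho^2\beta(\xi)(U-V)(\eta)$ from $G$, where $\beta=(1-\|\xi\|^2)_+^2$. Call the result $\tilde f$. Its gradient is $C$-Lipschitz, and in a box
$$(\tilde f+h)/\varrho^2=\Phi:=(1-\beta)U+\beta V.$$
We bound $\nabla\Phi$ for $\eta\ne-1$, taking the following cases in order.

- If $\eta<-1$, or $\eta\ge1/4$, or $\beta\le c\delta$, then $\partial_\eta\Phi\ge\delta/2$.
- Otherwise, if $\|\xi\|\ge1/10$, then $\|\nabla_\xi\Phi\|=4\|\xi\|\sqrt\beta\,(U-V)\ge c\delta^{3/2}$.
- Otherwise $1-\beta\le2\|\xi\|^2\le1/50$. If $\eta\le-1/4$, then $\partial_\eta\Phi\le-\delta/4$.
- In the remaining region,
$$\langle\nabla\Phi,(\xi,\eta)\rangle=4\|\xi\|^2\sqrt\beta\,(U-V)+(1-\beta)U'\eta+2\beta\eta^2\ge\|(\xi,\eta)\|^2.\tag{5.3}$$

Thus $\|\nabla(\tilde f+h)\|\ge c\delta^{3/2}\|X-P\|\ge c\|X-P\|/K$ in the box, off the kink.

**Step 4: the error bound outside the boxes.** Let $X\ne X^*$. By (5.1), either $aG_a\ge G/2$ or $bG_b\ge G/2$.

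In the first case, $G_a\ge1/2$ and $b\le2a$. The gradient in $(x,x')$ has norm at least $c(\|\nabla\varphi\|+\delta^2\|x'\|)$. Proposition 4.1(4) gives $|y|\le C(K\|\nabla\varphi\|+\|x'\|)$. Now (5.2) and $K\delta^2\ge1$ give the bound in assertion 3.

In the second case, $G_b\ge1/2$ and $a\le2b$. Hence $|\partial_y(G+h)|\ge\delta^2|y|/3$. Proposition 4.1(4) gives
$$\|X-X^*\|\le C\sqrt T\,\delta|y|=CK\delta^2|y|,$$
and the same bound follows.

**Step 5: matching with paraboloids.** Suppose $u_1\le u_2$ on an annulus $s\le\|X-P\|\le2s$. Suppose both have radial derivative at least $2\mu\|X-P\|$, with values $O(s^2)$, gradients $O(s)$ and Hessians $O(1)$. Then the blend
$$u_1+\theta(\|X-P\|/s-1)(u_2-u_1)$$
has the same properties, because the extra radial term is nonnegative.

For $P\in E$, we have $\tilde f(P)=0$ and $\langle\nabla\tilde f,X-P\rangle\ge\delta^2\|X-P\|^2$ on $\mathbb B(P,1/8)$. At a site this follows from (5.3). Around $X^*$, the function $G$ is homogeneous of degree two and at least $\delta^2\|X-X^*\|^2/2$, which gives the same inequality. So we can blend $u_1=\mu\|X-P\|^2$ into $u_2=\tilde f$ with $s=1/16$.

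Proposition 4.1(1, 2) gives $\langle\nabla\varphi,x\rangle\ge\varphi-CT^2$ and $\varphi\ge\|x\|^2/2-CT^2$. By (5.1), for $\|X\|\ge T^2$,
$$\langle\nabla G,X\rangle\ge G-CT^2\ge\tfrac12\delta^2\|X\|^2-CT^2\ge2\mu\|X\|^2.$$
Blend $u_1=G$ into $u_2=\mu\|X\|^2+d$ around the origin, with $s=T^2$ and $d=CT^4$. Subtract $d$ from the whole function to obtain $\hat f$.

Assertion 1 now holds. The radial bounds preserve assertion 3, since $h=0$ on the small balls and $|h'|\le T\le\mu\|X\|$ for $\|X\|\ge T^2$.

**Step 6: hardness.** Run the method on the function obtained by omitting the wells and the inner blends. This run depends only on $\varphi$. It agrees with the true run until a query enters a box or $\mathbb B(X^*,1/8)$. By Proposition 4.1(5), it enters that ball with probability at most $1/25$.

Condition on $\varphi$ and fix a query. Its last coordinate is compatible with at most one scale and one candidate height. Its other coordinates are compatible with at most one point of the corresponding set $\mathcal N_i$. So it lies in a box with probability at most
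$$20\delta\,(8C_1\delta)^{n-1}\le\frac{(Cc_0)^n}{T\log T}.$$
For small $c_0$, the sum over $q$ queries is at most $1/25$. This proves 4. ∎

### 5.2 Nesting the stages

**Theorem 5.1 (Optimal linear rate).** There are absolute constants $c,C,\kappa_0>0$ such that, for $n\ge10$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-8}$,
$$c\Big(\frac{\kappa^n}{\log\kappa}\Big)^{\frac2{n+2}}\log\frac1\varepsilon\ \le\ Q(n,\kappa,\varepsilon)\ \le\ C\Big(\frac{\kappa^n}{\log\kappa}\Big)^{\frac2{n+2}}\log\frac1\varepsilon.$$
The lower bound holds for problems with $\overline F=\min F$ that share one known function $g$. This $g$ depends on the parameters and is a Lipschitz, piecewise quadratic function of one coordinate.

*Proof.* The upper bound is Theorem 3.1.

**Construction.** Put $\rho=T^{-4}$, $f_0=\mu\|X\|^2$, $g_0=0$ and $E_0=\{0\}$. Given these objects at depth $m-1$, draw an independent stage $(\hat f,E)$. Define
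$$f_m(X)=\begin{cases}\rho^2f_{m-1}((X-P)/\rho)-d,&X\in\mathbb B(P,1/16),\ P\in E,\\ \hat f(X),&\text{otherwise},\end{cases}$$
$$g_m(y)=h(y)+\sum_{y_0\in\mathcal Y}\rho^2g_{m-1}\big((y-y_0)/\rho\big),\qquad E_m=E+\rho E_{m-1}.$$

By induction, $f_m=\mu\|X\|^2$ outside $\mathbb B(0,2T^2)$, this ball contains $E_m$, and $g_m$ is supported in $[0,2T^2]$. Since $2\rho T^2<1/16$, the pieces of $f_m$ match and the terms of $g_m$ have disjoint supports. Thus $\nabla f_m$ is $C$-Lipschitz uniformly in $m$. The function $g_m$ is deterministic, $T$-Lipschitz, and $C^1$ except at concave kinks. So $F_m=f_m+g_m$ satisfies Assumption 1.

**The error bound.** Let $C_*\ge1$ be the constant in Proposition 5.1(3). We claim that
$$\operatorname{dist}(X,E_m)\le4C_*K\operatorname{dist}(0,\partial_PF_m(X)).\tag{5.4}$$
This holds for $m=0$. At a concave kink it holds because $\partial_PF_m$ is empty.

On a ball $\mathbb B(P,1/16)$, we have $F_m=\rho^2F_{m-1}((X-P)/\rho)-d$, and (5.4) is invariant under this scaling. Outside these balls, $\operatorname{dist}(X,E)\ge1/16$ and $\operatorname{dist}(X,E_m)\le2\operatorname{dist}(X,E)$. There the gradient of $F_m$ differs from that of $\hat f+h$ by at most $\rho T\le1/(32C_*K)$. Proposition 5.1(3) now gives (5.4).

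The function $F_m$ has the same deterministic value at all points of $E_m$. By (5.4), every minimizer belongs to $E_m$. Hence $E_m=\arg\min F_m$, and Assumption 2 holds with $x^0=0$, $R_0=2T^2$ and $Lc_3=C_2K$ for an absolute constant $C_2\ge1$.

Choose $T$ so that $C_2K=\kappa$. For large $\kappa_0$, this $T$ is large uniformly in $n$, and $T\le\kappa^2$. The identity
$$T^{(n+2)/(2n)}=(c_0/C_2)\,\kappa\,(\log T)^{-1/n}$$
then gives $T\ge c\Gamma$.

**Counting queries.** Take $m=\lfloor\log(1/\varepsilon)/(4\log T)\rfloor$, which is at least $1$ because $\varepsilon\le\kappa^{-8}$. Number the independent stages $0,\dots,m-1$ from the outside in. Let $\Omega_0=\mathbb R^n$. For $1\le j\le m$, let $\Omega_j$ be the union of the balls of radius $\rho^{j-1}/16$ at depth $j$. Since $\varepsilon R_0\le\rho^{m-1}/16$, a successful output lies in $\Omega_m$.

Fix the random seed of the method and count its output as one more query. Let $\tau_j$ be the time of the first query in $\Omega_j$. The answers before $\tau_j$ do not depend on stage $j$.

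Condition on all the other stages. From time $\tau_j$ until it enters $\Omega_{j+1}$, the method can be simulated with at most one query to stage $j$ per query. This uses the fact that all balls of $\Omega_j$ contain the same copy. Proposition 5.1(4) yields
$$\Pr(\tau_j<\infty,\ \tau_{j+1}-\tau_j<q)\le1/8.$$
By Markov's inequality, with probability at least $3/4$ at most $m/2$ of these events occur. In that case $\tau_m\ge1+mq/2$.

Averaging over the seed, a method with fewer than $mq/2$ queries succeeds with probability at most $1/4$ on the random problem. Therefore
$$Q\ge mq/2\ge cT\log(1/\varepsilon)\ge c\Gamma\log(1/\varepsilon).\qquad∎$$

## 6 Connections with the proximal gradient method and smooth problems

The gap between $\kappa^2$ and $\Gamma$ cannot be closed by a better analysis of PG.

**Proposition 6.1 (Worst case of PG).** Let $n\ge2$, $\kappa\ge\kappa_0$ and $\varepsilon\le1/\kappa$. Under Assumptions 1 and 2, the worst-case number of iterations of PG with step $1/(2L)$ has order $\kappa^2\log(1/\varepsilon)$.

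*Proof.* The upper bound is the argument of [1]. Until an iterate enters $S$, (2.1) gives $F(x^1)-\overline F\le\frac32LR_0^2$ and, for $k\ge1$,
$$F(x^{k+2})-\overline F\le\tfrac{3L}2\operatorname{dist}^2(x^{k+1},S)\le27\kappa^2\big(F(x^k)-F(x^{k+2})\big).$$
So $O(\kappa^2\log(\kappa/\varepsilon))$ iterations suffice.

For the lower bound, fix a smooth $\psi$ that equals $u^2$ outside $(1,3)$, is positive on $[1,3]$, and has $\psi'(2)=0$. In polar coordinates on $\mathbb R^2$, let
$$\omega=\zeta^2r^2\psi(\zeta^{-1}\sin\alpha),\qquad F=f=\omega+(r-1)_+^2.$$
The angular factor of $\omega$ and its first two derivatives are bounded uniformly for small $\zeta$. So $\nabla F$ is $C$-Lipschitz.

The minimizers form $S=[-1,1]\times\{0\}$, and $\|\nabla F\|^2\ge\|\nabla\omega\|^2+4(r-1)_+^2$. Where $\zeta<\sin\alpha<3\zeta$, we have $\|\nabla\omega\|\ge c\zeta^2r\ge c\zeta|x_2|$. Elsewhere $\|\nabla\omega\|=2|x_2|$. Thus (1.1) holds with $c_3=O(1/\zeta)$, and we may take $\zeta=C/\kappa$.

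On a ray $\sin\alpha=2\zeta$ with $r\le1$, the gradient is $2\zeta^2\psi(2)x$. PG stays on this ray and contracts the distance to $S$ by $1-\Theta(\kappa^{-2})$ per step. For $n>2$, add the squares of the other coordinates. ∎

In the range of Theorem 5.1, PG is therefore slower than an optimal method by a factor of order
$$\kappa^2/\Gamma=(\kappa^2\log\kappa)^{2/(n+2)}.$$
This factor is bounded exactly when $\log\kappa=O(n)$.

The last result shows that the regularizer cannot be omitted from Theorem 5.1. It adapts the hyperplane argument of [11].

**Proposition 6.2 (Smooth problems are easier).** Suppose $g=0$, Assumptions 1 and 2 hold, $\kappa\ge\kappa_0$ and $\varepsilon\le1/2$. Then $C_n\kappa^{2(n-1)/(n+1)}\log(1/\varepsilon)$ deterministic first-order queries suffice, where $C_n$ depends only on $n$.

*Proof.* The coercive function $F$ has no critical value above $\overline F$. The gradient flow therefore retracts $\mathbb R^n$ onto each sublevel set above $\overline F$, so these sets are connected.

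Run the wall trials of Theorem 3.1 with $\delta=\kappa^{-2/(n+1)}$ and cubes of diameter $r/2$. A trial costs $O_n(\delta^{1-n}+\kappa^2\delta^2)$. If it fails, (2.1) and (3.1) show that $[F\le F(u^j)]$ misses the walls in $\mathbb B(y,3r)$. This connected set contains a point of $S\cap\mathbb B(y,r)$, so it lies in one cube. Hence $\operatorname{dist}(u^j,S)\le r/2$, and every trial halves $r$. ∎

**Remark 6.1.** We do not determine the optimal rate for $n\le9$ or the exact rate for $g=0$. The bounds count oracle calls only. The constants in the lower bound have not been optimized, and $\kappa_0$ is very large.
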